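\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\EX}{\mathbb{E}}
\newcommand{\tO}{\tilde O}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\sk}{\mathbf{sk}}
\DeclareMathOperator{\est}{\mathbf{est}}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\sgn}{sgn}

\title{Sketching Graph Cuts Between ``For Each'' and ``For All''}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A cut sketch is a short summary of an $n$-vertex graph from which cut weights can be recovered up to a factor $1\pm\eps$. Andoni, Krauthgamer and Woodruff showed that $\tO(n/\eps)$ bits suffice for one fixed cut, whereas preserving all cuts takes $\Omega(n/\eps^2)$ bits. We determine the complexity between these extremes. Answering $k\le\min\{n^2,(\eps n)^4\}$ adaptively chosen cut queries takes
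\[
\Theta\Big(\frac{n}{\eps^2}\log\big(1+\eps k^{1/4}\big)\Big)
\]
bits. The same formula, with $\sqrt{\log(1/p)}$ in place of $k^{1/4}$, gives the cost of answering one fixed query with failure probability $p$.

The lower bound holds for unweighted graphs. It shows that $\eps^{-4}$ adaptive queries already force $\Omega(n/\eps^2)$ bits when $\eps\ge n^{-1/2}$, and that $n^2$ adaptive queries are as hard as all $2^n$ cuts. The upper bound holds for weights in $[1,W]$, with an additive $O(n\eps^{-1}\log^5n+n\log\log W)$ bits. It improves the overheads $\sqrt k$ and $\log(1/p)$ of the known generic methods quadratically.
\end{abstract}

\section{Introduction}

Cut sparsifiers, due to Bencz\'ur and Karger \cite{BK}, compress a graph while keeping every cut weight within a factor $1\pm\eps$. By the theorem of Batson, Spielman and Srivastava \cite{BSS}, $O(n/\eps^2)$ edges suffice. Andoni, Krauthgamer and Woodruff \cite{AKW} (see also \cite{ACK}) asked whether an arbitrary data structure can do better, and found that this depends on the guarantee. A ``for all'' sketch, which is correct on all cuts at once, needs $\Omega(n/\eps^2)$ bits. A ``for each'' sketch, which is correct on any fixed cut with constant probability, needs $\Omega(n/\eps)$ bits, and $\tO(n/\eps)$ suffice.

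Both results have been refined. Carlson, Kolla, Srivastava and Trevisan \cite{CKST} raised the ``for all'' bound to $\Omega(n\eps^{-2}\log n)$ for $\eps=\omega(n^{-1/4})$. The streaming Max-Cut lower bound of Liu, Nguyen, Singer and Woodruff \cite{LNSW} reaches $\Omega(n\eps^{-2}\log(\eps^2n))$ for $\eps=\omega(n^{-1/2})$, by an argument that also applies to ``for all'' sketches. ``For each'' sketches now exist for Laplacian quadratic forms \cite{JS}, for balanced directed graphs \cite{CCPS}, and in dynamic streams \cite{LNShW}.

Many uses of a sketch fall between the two guarantees. A local search, for instance, looks at few cuts, but chooses each one using earlier answers. The known way to support $k$ such queries is to combine $\tO(\sqrt k)$ independent sketches using differential privacy \cite{HKM,CSW}, which takes $\tO(n\sqrt k/\eps)$ bits. Similarly, a median of independent sketches reduces the failure probability to $p$ using $\tO(n\eps^{-1}\log(1/p))$ bits. We show that both methods are wasteful, and find the right bounds.

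\subsection{Our Contribution}

Write $\delta(S)=w(S,\bar S)$. A sketch is a pair of algorithms $\sk,\est$ that share a random string $\omega$, and its size is the worst-case length of $\sk(G)$. An answer $\est(S,\sk(G))$ is \emph{correct} if it lies in $(1\pm\eps)\delta(S)$. As in \cite{AKW}, the estimator keeps no record of earlier queries. Its coins are part of $\omega$, which may hold an independent block for each $S$. We study two guarantees, each indexed by an integer $k\ge1$.
\begin{itemize}
\item A sketch is \emph{$k$-adaptive} if, for every graph $G$ and every strategy that makes $k$ queries, all answers are correct with probability at least $3/4$. The strategy knows $G$ and sees earlier answers, but sees neither $\omega$ nor $\sk(G)$.
\item A sketch is \emph{$k$-reliable} if, for every $G$ and every fixed $S$, the answer is wrong with probability at most $4^{-\sqrt k}$.
\end{itemize}
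For $k=1$ both are the ``for each'' guarantee, and a ``for all'' sketch is $k$-adaptive for every $k$. With logarithms in base $2$, put
\[
\lambda=\eps k^{1/4},\qquad \Phi=\frac{n}{\eps^2}\log(1+\lambda).
\]
Thus $\Phi=\Theta(nk^{1/4}/\eps)$ until $k=\eps^{-4}$, after which $\Phi$ grows logarithmically.

\paragraph{Lower Bound.}
Either guarantee requires $\Omega(\Phi)$ bits, for all $k\le\min\{n^2,(\eps n)^4\}$ (Theorem~\ref{thm:LB}). For $\eps\ge n^{-1/2}$, this gives the $\Omega(n/\eps^2)$ bound of \cite{AKW} from $\eps^{-4}$ queries, where the original proof enumerates $2^{\Theta(1/\eps^2)}$ cuts. It also gives $\Omega(n\eps^{-2}\log(1+\eps^2n))$, the bound of \cite{CKST,LNSW}, from $n^2$ queries. Beyond that point the complexity stops growing (Section~\ref{sec:forall}).

\paragraph{Upper Bound.}
One sketch achieves both guarantees with $O(\Phi+n\eps^{-1}\log^5n)$ bits for polynomially bounded weights (Theorem~\ref{thm:UB}). The bounds therefore agree up to a constant factor whenever $k^{1/4}$ and $1/\eps$ are both at least $\log^5n$, and up to $O(\log^5n)$ otherwise. At $k=\eps^{-2}$, for example, the size is $\tilde\Theta(n/\eps^{3/2})$, while the methods above give $\tO(n/\eps^2)$. The result concerns space only, and we do not claim a polynomial-time construction.

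\subsection{Techniques}

\paragraph{Lower Bound.}
As in \cite{AKW}, the hard graph is a disjoint union of bipartite blocks. As in \cite{LNSW}, neighborhoods are chosen with small overlaps, and one side of the cut is fixed at random. A cut query then asks for an inner product $\ip{z,x}$ with a vector $z$ determined by the graph.

Our strategy is a walk that adds up random directions, with signs biased by the observed errors. Accumulating signed queries is familiar from attacks on linear sketches \cite{CNSS} (see also \cite{HW,CS}) and from fingerprinting \cite{SU}. We reduce the variance of the queries as the walk proceeds, in the spirit of stochastic localization \cite{Eldan}. If the sketch survives, the walk often visits states where the smoothed error has a small gradient, and such a state nearly determines $z$. We show that a blindly chosen state has this property with probability $e^{-O(\sqrt k)}$. A small sketch would then make the graph too easy to guess.

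\paragraph{Upper Bound.}
We build an estimator whose error is linear in independent random variables, and round its answers randomly to limit what they reveal. Bounding adaptive error by mutual information is due to Russo and Zou \cite{RZ}, who obtained the rate $k^{1/4}$ for Gaussian statistics. See also \cite{FS}, and \cite{DK} for bounded noise. We bound the information through logarithmic Sobolev inequalities, as in \cite{ALPC}.

The main work is to encode this estimator without losing logarithmic factors. Following \cite{AKW}, we store degrees exactly and estimate only an adjacency form. For large $\lambda$ we reach this form by an expander decomposition, as in \cite{ACK,JS}. For small $\lambda$ that is too costly, and we instead subtract from the query its average over neighbors in a sparsifier. We then sort edges by the density of the clusters containing them. Edges in dense clusters have short names. Edges outside dense clusters can be subsampled, because no cut query concentrates much variance on them.

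\section{Lower Bounds}

\begin{theorem}\label{thm:LB}
There is a constant $\eps_0>0$ such that the following holds for $2/n\le\eps\le\eps_0$ and $1\le k\le\min\{n^2,(\eps n)^4\}$. Every sketch for unweighted $n$-vertex graphs that is $k$-adaptive or $k$-reliable has size $\Omega\big(n\eps^{-2}\log(1+\eps k^{1/4})\big)$.
\end{theorem}

\subsection{Guessing a graph from its sketch}

Fix $\Delta>0$ and a function $F:\{\pm1\}^N\to\R$. Call $x$ an \emph{error} for $z\in\Z^N$ if $|F(x)-\ip{z,x}|>\Delta$. Section~\ref{sec:walk} defines a randomized procedure, the \emph{walk for $z$}, that evaluates $F$ at $k$ adaptively chosen points. Call $z$ \emph{plausible} for $F$ if one of the following holds:
\begin{enumerate}
\item[(i)] with probability at least $1/4$, the walk for $z$ queries no error; or
\item[(ii)] a uniformly random $x$ is an error with probability at most $3\cdot4^{-\sqrt k}$.
\end{enumerate}
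We derive the theorem from the next lemma, and prove the lemma afterwards.

\begin{lemma}\label{lem:guess}
There is a constant $C$ such that the following holds for $k\ge C$ and $N\ge C\sqrt k$. For every $F$ and $\Delta$ there is a random vector $\hat z$ such that, for every plausible $z$, with probability at least $e^{-C\sqrt k}$,
\[
|\hat z_u-z_u|\le C\Delta k^{-1/4}N^{-1/2}\quad\text{for at least $N/2$ coordinates $u$.}
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:LB}]
For $k=O(1)$ the statement is the $\Omega(n/\eps)$ bound for ``for each'' sketches \cite[Theorem 5.1]{AKW}, whose success probability $9/10$ is reached by a median of $O(1)$ copies. Decreasing $k$ by a constant factor changes $\Phi$ by a constant factor. We may thus assume $C\le k\le c\min\{n^2,(\eps n)^4\}$ for a small constant $c$. Set
\[
\eta=10^{-3},\qquad N=\big\lceil C'\max\{\sqrt k,\ k^{1/4}/\eps\}\big\rceil,\qquad
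d=\Big\lfloor\frac{\eta^2\sqrt k}{4C^2\eps^2N}\Big\rfloor,\qquad \Delta=2\eps Nd,
\]
where $C'$ is a large constant, fixed before $c$ and $\eps_0$. Then $2N\le n$, and the accuracy in Lemma~\ref{lem:guess} is at most $\eta\sqrt d$. Moreover $N/d\ge16\max\{1,\lambda^2\}$ and $d=\Theta(\eps^{-2}\min\{1,\lambda\})=\Omega(1/\eps)$. In particular $d$ exceeds any required constant if $\eps_0$ is small.

\emph{A code and its test vectors.} Let $q=\lfloor N/d\rfloor$. At most $2^dq^{d/2}$ words of $[q]^d$ agree with a given word in more than $d/2$ positions. Choosing words greedily and writing each symbol as an indicator vector gives a code $\calC\subset\{0,1\}^N$ of weight $d$ and distance at least $d$, with
\[
\log|\calC|\ge\tfrac d2\log(q/4)=\Omega\big(\eps^{-2}\log(1+\lambda)\big).
\]
For distinct $a,a'\in\calC$ and uniform $y\in\{\pm1\}^N$, the product $\ip{a-a',y}$ is a sum of at least $d$ independent signs. It lies in $[-2\eta\sqrt d,2\eta\sqrt d]$ with probability at most $2\eta+d^{-1/2}\le1/400$. By Chernoff and union bounds, there are $r=O(\log|\calC|)$ vectors $y_1,\dots,y_r$, with an absolute implied constant, such that
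\begin{equation}\label{eq:test}
\#\{j:\ |\ip{a-a',y_j}|\le2\eta\sqrt d\}\le r/200\qquad\text{for all distinct }a,a'\in\calC.
\end{equation}
Given real numbers $t_1,\dots,t_r$, their \emph{list} consists of the $a\in\calC$ with $|\ip{a,y_j}-t_j|\le\eta\sqrt d$ for at least $r/8$ indices $j$. A list has fewer than $16$ members. Otherwise, by \eqref{eq:test}, sixteen of these index sets would cover at least $2r-120r/200>r$ indices.

\emph{The graphs.} Take $B=\lfloor n/(2N)\rfloor$ disjoint bipartite blocks with $N$ vertices on each side. Block $b$ has a biadjacency matrix $A_b$ whose rows lie in $\calC$. There are $n'=BN\ge n/4$ rows in total, and $|\calC|^{n'}$ graphs. For $x\in\{\pm1\}^N$, let $S_{b,j}(x)$ consist of the left vertices of block $b$ where $x$ is $1$ and the right vertices where $y_j$ is $1$. Its cut weight is $(Nd-\ip{A_by_j,x})/2$. For a string $\sigma$, define
\[
F^\sigma_{b,j}(x)=Nd-2\est(S_{b,j}(x),\sigma).
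\]
If the answer on $S_{b,j}(x)$ is correct, then $x$ is not an error for $A_by_j$.

Under either guarantee, Markov's inequality shows that for each $G,b,j$, the vector $A_by_j$ is implausible for $F^{\sk(G)}_{b,j}$ with probability at most $1/3$ over $\omega$. Fix an $\omega$ for which at most a third of the triples $(G,b,j)$ are implausible. Then at least a third of the graphs are \emph{good}, meaning that at least half of their pairs $(b,j)$ are plausible.

\emph{The guess.} Let the sketch have $s$ bits. Generate a random graph, with no input, as follows. Choose $\sigma\in\{0,1\}^s$ uniformly. Independently for each $(b,j)$, draw $\hat z_{b,j}$ by applying Lemma~\ref{lem:guess} to $F^\sigma_{b,j}$. For row $u$ of block $b$, form the list of $(\hat z_{b,1})_u,\dots,(\hat z_{b,r})_u$. Toss a fair coin to decide whether this row is a uniform member of the list (if it is nonempty) or of $\calC$.

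Fix a good $G$. With probability at least $2^{-s}e^{-C\sqrt k\,rB}$, we have $\sigma=\sk(G)$ and the lemma succeeds for every plausible pair. In that event, a quarter of all the numbers $(\hat z_{b,j})_u$ are within $\eta\sqrt d$ of their true values. So at least $n'/8$ rows of $G$ belong to their lists. Hence we output $G$ with probability at least
\[
2^{-s}\,e^{-C\sqrt k\,rB}\,32^{-n'}\,|\calC|^{-7n'/8}.
\]
These probabilities sum to at most $1$ over the good graphs, and therefore
\[
s\ge n'\Big(\tfrac18\log|\calC|-5-\frac{2C\sqrt k\,r}{N}\Big)-2.
\]
For large $C'$ and $d$, this is $\Omega(n\log|\calC|)=\Omega(\Phi)$.
\end{proof}

\subsection{The walk}\label{sec:walk}

Below, $g$ is a standard Gaussian vector in $\R^N$. Let $e_z(x)$ be $(F(x)-\ip{z,x})/\Delta$, truncated to $[-1,1]$. A \emph{state} is a pair $(i,\mu)$ with $0\le i\le k$ and $\mu\in\R^N$. The \emph{query at $(i,\mu)$} is obtained by drawing $g$, and then independent signs $x_1,\dots,x_N$ with
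\[
\EX[x_u\mid g]=\tfrac12\sgn\big(\mu_u+\sqrt{2k-i}\;g_u\big).
\]
For this query, write $a_z(i,\mu)=\|\EX[e_z(x)g]\|$ and $p_z(i,\mu)=\Pr[x\text{ is an error for }z]$.

Let $\rho=10^{-7}$. The walk for $z$ starts at $X_0=0$. At step $i=0,\dots,k-1$, it makes a fresh query $x$ at $(i,X_i)$, draws a sign with mean $\rho\,e_z(x)$, and sets $X_{i+1}=X_i\pm g$ according to that sign. Put $a_i=a_z(i,X_i)$, $p_i=p_z(i,X_i)$ and $\Lambda=\lceil\sqrt k\rceil$. We use three claims, valid for all sufficiently large $k$ and proved at the end of the section.

\begin{claim}\label{cl:grad}
$\sum_{i<k}\EX a_i^2\le3\sqrt k/\rho$.
\end{claim}

\begin{claim}\label{cl:rare}
Let $B_0,\dots,B_{k-1}\subseteq\R^N$ be measurable sets with $\Pr[\sqrt t\,g\in B_t]\le e^{-\Lambda}$ for every $t$. Then $\frac1k\sum_{t<k}\Pr[X_t\in B_t]\le1/64$.
\end{claim}

Call a state \emph{quiet for $z$} if $a_z^2\le96/(\rho\sqrt k)$ and $p_z\le5/k$ there.

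\begin{claim}\label{cl:close}
If $(t,\mu)$ is quiet for both $z$ and $z'$, and $\|\mu\|^2\le4kN$, then $|z_u-z'_u|=O(\Delta k^{-1/4}N^{-1/2})$ for at least $N/2$ coordinates.
\end{claim}

\begin{proof}[Proof of Lemma~\ref{lem:guess}]
We give one guess for each kind of plausibility, and choose between them by a fair coin.

(i) Draw $t$ uniformly from $\{0,\dots,k-1\}$, and draw $g$. Let $\hat z$ be the first vector, in a fixed enumeration of $\Z^N$, for which $(t,\sqrt t\,g)$ is quiet, or $0$ if there is none.

Suppose $z$ satisfies (i). Since $(1-p)e^p\le1$, the product of $\exp(\sum_{i<j}p_i)$ with the indicator of no error before step $j$ is a supermartingale. So the probability that there is no error and $\sum_ip_i>5/2$ is at most $e^{-5/2}<1/8$. Hence $\sum_ip_i\le5/2$ with probability at least $1/8$, and $p_t\le5/k$ with probability at least $1/16$. By Claim~\ref{cl:grad} and Markov's inequality, $(t,X_t)$ is quiet for $z$ with probability at least $1/32$.

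Let $Q_t$ be the set of $\mu$ for which $(t,\mu)$ is quiet for $z$. Apply Claim~\ref{cl:rare} with $B_t=Q_t$ when $\Pr[\sqrt t\,g\in Q_t]\le e^{-\Lambda}$, and $B_t=\emptyset$ otherwise. It follows that $\Pr[\sqrt t\,g\in Q_t]>e^{-\Lambda}$ for at least a $1/64$ fraction of the times $t$. Also $\Pr[\|g\|^2>4N]\le e^{-N/2}\le e^{-\Lambda}/128$. With probability at least $e^{-\Lambda}/128$, Claim~\ref{cl:close} therefore applies to $z$ and $\hat z$.

(ii) Let $\hat z$ be any fixed vector satisfying (ii), and let $z$ be another. Then $|\ip{z-\hat z,x}|>2\Delta$ with probability at most $6\cdot4^{-\sqrt k}$. Suppose that $|z_u-\hat z_u|>\tau$ on more than $N/2$ coordinates. Divide these into $h=\lceil\sqrt k/4\rceil$ groups of size at least $N/(4h)$. By the Paley--Zygmund inequality and symmetry, each group contributes at least $\frac\tau2\sqrt{N/(4h)}$ to $\ip{z-\hat z,x}$ with probability at least $1/16$. The other coordinates contribute a nonnegative amount with probability at least $1/2$. Since $16^{-h}/2>6\cdot4^{-\sqrt k}$, we get $\tau\sqrt{Nh}/4\le2\Delta$, and so $\tau\le16\Delta k^{-1/4}N^{-1/2}$.
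\end{proof}

The next two proofs use the operator $U_\vartheta f(v)=\EX f(\vartheta v+\sqrt{1-\vartheta^2}\,g)$, with norms and inner products taken in Gaussian space. It is self-adjoint, it multiplies the degree-$j$ Hermite component by $\vartheta^j$, and it is hypercontractive: $\|U_\vartheta f\|_q\le\|f\|_2$ for $q\ge2$ and $\vartheta\le(q-1)^{-1/2}$ \cite[Chapter 11]{OD}.

\begin{proof}[Proof of Claim~\ref{cl:grad}]
Condition on $X_i$. Let $f_i(g)=\EX[e_z(x)\mid g]$, and let $h_i(g)=(f_i(g)-f_i(-g))/2$ be its odd part. Then $|h_i|\le1$, and the degree-one component of $h_i$ has norm $a_i$. The increment $X_{i+1}-X_i$ has density
\[
\tfrac12(1+\rho f_i(v))+\tfrac12(1-\rho f_i(-v))=1+\rho h_i(v)
\]
with respect to Gaussian measure. Let $V_i(\mu)\in[-1,1]$ be the mean of $e_z(x)$ at state $(i,\mu)$. With $\vartheta=(2k-i)^{-1/2}$ we have $V_{i+1}(X_i+v)=U_\vartheta f_i(v)$. Every odd degree contributes a nonnegative term to $\ip{h_i,U_\vartheta f_i}$, and even degrees contribute nothing, so
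\[
\EX[V_{i+1}(X_{i+1})\mid X_i]-V_i(X_i)=\rho\ip{h_i,U_\vartheta f_i}\ge\rho a_i^2/\sqrt{2k}.
\]
The expectations of the left-hand sides sum to at most $2$.
\end{proof}

\begin{proof}[Proof of Claim~\ref{cl:rare}]
Fix $t$. Let $\psi=e^{-\Lambda}+\mathbf 1_{B_t}$ and $\psi_i(\mu)=\EX\psi(\mu+\sqrt{t-i}\,g)$. As $\psi_0(0)\le2e^{-\Lambda}$,
\begin{equation}\label{eq:tele}
\Lambda\Pr[X_t\in B_t]\le\ln2+\sum_{i<t}\EX\ln\frac{\psi_{i+1}(X_{i+1})}{\psi_i(X_i)}.
\end{equation}
Condition on $X_i$, and put $j=t-i$ and $\phi(v)=\psi(X_i+\sqrt j\,v)/\psi_i(X_i)$. Then $0\le\phi\le2e^\Lambda$ and $\EX\phi=1$, so $\|\phi\|_{\Lambda/(\Lambda-1)}\le(2e^\Lambda)^{1/\Lambda}\le4$. The ratio in \eqref{eq:tele} is $U_{1/\sqrt j}\phi$ evaluated at the increment. By $\ln y\le y-1$, its expected logarithm is at most $\rho\ip{U_{1/\sqrt j}h_i,\phi}$, which never exceeds $\rho$. For $j>\Lambda$, H\"older's inequality and hypercontractivity give
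\[
\ip{U_{1/\sqrt j}h_i,\phi}\le4\|U_{1/\sqrt j}h_i\|_\Lambda\le4\|U_{\sqrt{\Lambda/j}}\,h_i\|_2\le4a_i\sqrt{\Lambda/j}+4(\Lambda/j)^{3/2},
\]
where the last step uses that $h_i$ is odd. Since $\sum_{j>\Lambda}(\Lambda/j)^{3/2}\le2\Lambda$,
\[
\Pr[X_t\in B_t]\le\frac1\Lambda+9\rho+\frac{4\rho}{\sqrt\Lambda}\sum_{i<t}\frac{\EX a_i}{\sqrt{t-i}}.
\]
Averaged over $t$, the last sum is at most $2k^{-1/2}\sum_i\EX a_i\le2(\sum_i\EX a_i^2)^{1/2}$. By Claim~\ref{cl:grad}, the average probability is at most $k^{-1/2}+9\rho+14\sqrt\rho\le1/64$.
\end{proof}

\begin{proof}[Proof of Claim~\ref{cl:close}]
Let $x$ be the query at $(t,\mu)$, and put $Y=\ip{z'-z,x}/\Delta$ and $Y'=e_z(x)-e_{z'}(x)$. Then $|Y'|\le2$ and $\Pr[Y\ne Y']\le10/k$. The signs $x_u$ are independent with means in $[-\frac12,\frac12]$, so each has kurtosis at most $3$. The same then holds for $Y$, whence $\|Y\|_4\le|\EX Y|+3^{1/4}\sqrt{\Var Y}\le2\|Y\|_2$. By H\"older's inequality,
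\[
\|Y-Y'\|_2\le(\|Y\|_4+2)(10/k)^{1/4}\le(2\|Y-Y'\|_2+6)(10/k)^{1/4},
\]
so $\|Y-Y'\|_2=O(k^{-1/4})$. Bessel's inequality now gives
\[
\|\EX[Yg]\|\le a_z(t,\mu)+a_{z'}(t,\mu)+\|Y-Y'\|_2=O(k^{-1/4}).
\]
On the other hand, $\EX[Yg_u]=\varphi(m_u)(z'_u-z_u)/\Delta$, where $\varphi$ is the standard normal density and $m=\mu/\sqrt{2k-t}$. As $\|m\|^2\le4N$, at least $5N/9$ coordinates have $|m_u|\le3$. By Markov's inequality, all but $N/18$ of these satisfy the claimed bound.
\end{proof}

\section{Sketching Algorithm}\label{sec:UB}

\begin{theorem}\label{thm:UB}
Let $1/n\le\eps\le1/30$, $1\le k\le n^2$ and $W\ge4$. Graphs on $n$ vertices with weights in $[1,W]$ have a sketch of size
\[
O\Big(\frac n{\eps^2}\log(1+\eps k^{1/4})+\frac n\eps\log^5n+n\log\log W\Big)
\]
that is both $k$-adaptive and $k$-reliable. Its estimator is deterministic and needs no shared randomness.
\end{theorem}

In this section the weights are integers bounded by $n^{O(1)}$, and shared randomness is allowed. Section~\ref{sec:ext} removes both assumptions. It suffices to achieve relative error $O(\eps)$ for every $\eps\ge n^{-2}$ and large $n$. Put
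\[
\ell=\lceil\log n\rceil,\qquad\beta=\eps k^{-1/4}.
\]
We may assume $k\ge\ell^8$, because $\Phi=O(n\ell^2/\eps)$ at $k=\ell^8$.

By \cite{BSS}, a graph with Laplacian $L$ has, for every $\alpha\in(0,1)$, a reweighted subgraph with $O(n/\alpha^2)$ edges whose Laplacian satisfies $(1-\alpha)L\preceq L'\preceq(1+\alpha)L$. We call it an \emph{$\alpha$-sparsifier}. Since the original weights are at least $1$, we can make the new weights multiples of $\alpha/2$, by rounding down an $(\alpha/2)$-sparsifier. Each edge then takes $O(\ell)$ bits if $\alpha\ge n^{-O(1)}$. Replacing the input by a rescaled $\eps$-sparsifier, we assume that it has at most $m=\Theta(n/\eps^2)$ edges.

\subsection{Construction}

The sketch rests on the following decomposition, proved in Section~\ref{sec:decomp}.

\begin{lemma}\label{lem:decomp}
One can associate with the graph a string of $O(n\ell^5/\eps)$ bits, a simple graph $(U,J)$ on $O(n\ell)$ vertices with positive weights $w_e$, and a vector $\theta\in\R^{n^2}$, as follows. The string determines $U$ and numbers $d_u>0$ for $u\in U$. For every query $S$ it also determines $b\in\R$, $y\in[-1,1]^U$ and $h\in\R^{n^2}$, such that
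\begin{gather}
\delta(S)=b-2\sum_{uv\in J}w_{uv}y_uy_v+\ip{\theta,h},\label{eq:id}\\
\sum_ud_u|y_u|\le3\delta(S),\qquad\|h\|\le2\delta(S).\label{eq:norm}
\end{gather}
The ratios $R_{uv}=w_{uv}/(\beta\min\{d_u,d_v\})$ satisfy
\begin{equation}\label{eq:cost}
\sum_{e\in J}\log(2+R_e)+\frac{\|\theta\|^2}{\beta^2}=O(\Phi),\qquad\max_{e\in J}R_e\le\frac{k^{1/4}}{\ell^2}.
\end{equation}
\end{lemma}

\paragraph{Sketching Algorithm.}
Store the string of Lemma~\ref{lem:decomp} and a $\frac12$-sparsifier. The latter yields a value $q(S)\in[\delta(S)/2,2\delta(S)]$ for every $S$.

The \emph{class} of $e\in J$ is the least integer $a\ge1$ with $R_e\le2^a$. Let $i^*=\lceil\log\ell\rceil$ and $\gamma_{a,i}=2^{-6a-2^i}$. For each class $a$, run phases $i=0,\dots,i^*-1$. In phase $i$, as long as some $X\subseteq U$ spans more than $\max\{\gamma_{a,i}|X|^2,\ell|X|\}$ unassigned edges of class $a$, make these edges a \emph{cluster} and assign them level $i$. Edges left at the end get level $i^*$. Let $J_{a,i}$ be the set of edges of class $a$ and level $i$, and write $E'(X)$ for the edges of a set $E'$ inside $X$. By the stopping rule,
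\begin{equation}\label{eq:sparse}
|J_{a,i}(X)|\le\max\{\gamma_{a,i-1}|X|^2,\ \ell|X|\}\qquad\text{for all $i\ge1$ and $X\subseteq U$.}
\end{equation}

Set $t_e=1$ at level $0$, and $t_e=2^{a+i}$ for $e\in J_{a,i}$ with $i\ge1$. Independently and without bias, round each $w_{uv}$ to one of the two adjacent multiples of $t_{uv}\beta\min\{d_u,d_v\}$, and call the result $\hat w_{uv}$. Finally let $\hat\theta=\theta+\beta g$, for an independent standard Gaussian vector $g$. We call this the \emph{ideal} distribution of $(\hat w,\hat\theta)$. The sketch encodes a sample from it, conditioned on an event of probability at least $1/4$, as described in Section~\ref{sec:analysis}.

\paragraph{Estimation Algorithm.}
Given $S$, evaluate the right side of \eqref{eq:id} with $\hat w,\hat\theta$ in place of $w,\theta$. Divide by $\eps q(S)$ to get $\zeta_S$, taking $\zeta_S=0$ if $q(S)=0$. \emph{Softly round} $\zeta_S$: choose each integer $j$ with $|\zeta_S-j|\le1$ with probability $\cos^2(\frac\pi2(\zeta_S-j))$, using separate coins for each $S$. Report $j\eps q(S)$.

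\subsection{Size and Correctness}\label{sec:analysis}

\paragraph{Size.}
An edge of level $i$ has $\hat w_e\ne0$ with probability at most $2^{-i}$. We list the nonzero edges of level $i^*$ explicitly, at an expected cost of $O(\ell2^{-i^*})=O(1)$ bits per edge of that level.

Next take a cluster of class $a$ and level $i$, with vertex set $X$ and $M$ edges. Listing $X$ and a header takes $O(\ell|X|)=O(M)$ bits. If $K$ of its edges are nonzero, their positions take $\log\binom{|X|^2}K\le K\log(e|X|^2/K)$ bits. This bound is concave and increasing for $K\le|X|^2$, so its expectation is at most
\[
2^{-i}M\log(e2^i/\gamma_{a,i})=O(aM).
\]
The rounded values take another $O(aM)$ bits. Since $a=O(\log(2+R_e))$, the expected total is $O(\Phi)$ by \eqref{eq:cost}. We resample $\hat w$ until its length is at most twice the expectation.

We encode $\hat\theta$ by rejection sampling from shared randomness, as in \cite{HJMR}. Let $\mu=\theta/\beta$, and let $g_1,g_2,\dots$ be shared standard Gaussian vectors. Accept $g_j$ with probability $e^{\ip{\mu,g_j-\mu}}$ if $\ip{\mu,g_j-\mu}\le0$, and reject it otherwise. Each trial succeeds with probability at least $\frac12e^{-\|\mu\|^2/2}$. The first accepted vector is distributed as $N(\mu,I)$ conditioned on an event of probability at least $1/2$. We store its index and set $\hat\theta=\beta g_j$. Stopping after $O(ke^{\|\mu\|^2/2})$ trials fails with probability at most $4^{-\sqrt k}/8$. The index has $O(\|\mu\|^2+\log k)=O(\Phi+\ell)$ bits.

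\paragraph{Correctness.}
We need the following property of soft rounding, proved in Section~\ref{sec:round}. A \emph{two-point variable} has mean zero and takes two values that differ by $1$.

\begin{lemma}\label{lem:round}
Let $\xi$ be a vector of independent standard Gaussians, or of independent two-point variables. Let $\zeta_S=\zeta^0_S+\ip{c_S,\xi}$, where the $c_S$ are fixed vectors of norm at most $\sigma$ and the family $(\zeta_S^0)$ is independent of $\xi$. Suppose a strategy chooses distinct $S_1,\dots,S_k$, seeing an independent soft rounding of each $\zeta_{S_j}$. Then for any fixed vectors $c'_S$ of norm at most $\sigma'$,
\[
\EX\max_j|\ip{c'_{S_j},\xi}|\le\sigma'\sqrt{10k\sigma^2+2\ln(2k)}.
\]
\end{lemma}

Work first with the ideal distribution. Queries with $\delta(S)=0$ are answered exactly. For the others, the error $\zeta_S-\delta(S)/(\eps q(S))$ is linear in $g$ and in the variables
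\[
\xi_{uv}=\frac{\hat w_{uv}-w_{uv}}{t_{uv}\beta\min\{d_u,d_v\}},
\]
each of which is two-point or identically zero. By \eqref{eq:norm}, the coefficient vector of $g$ has norm at most $4k^{-1/4}$. Put $z_u=2d_u|y_u|/q(S)$, so that $\|z\|_1\le12$. Because $\|y\|_\infty\le1$, the coefficient of $\xi_{uv}$ has absolute value at most
\[
t_{uv}\,k^{-1/4}\min\{z_u,z_v\}.
\]

Let $X_\tau=\{u:z_u>\tau\}$, so $\tau|X_\tau|\le\|z\|_1=\int_0^\infty|X_\tau|\,d\tau$. For every edge set $E'$,
\[
\sum_{uv\in E'}\min\{z_u,z_v\}=\int_0^\infty|E'(X_\tau)|\,d\tau,\qquad
\sum_{uv\in E'}\min\{z_u,z_v\}^2=\int_0^\infty2\tau|E'(X_\tau)|\,d\tau.
\]
Hence the first sum is $O(\ell)$ if $|E'(X_\tau)|\le\ell|X_\tau|$ for all $\tau$. The second is $O(\gamma)$ if $|E'(X_\tau)|\le\gamma|X_\tau|^2$ for all $\tau$. As $J$ is simple, the latter condition always holds with $\gamma=1$.

Divide the variables into groups, each with two parameters $(t,\gamma)$. The Gaussians form one group and the level-$0$ edges another, both with $t=\gamma=1$. Every $J_{a,i}$ with $i\ge1$ is a group, with $t=2^{a+i}$ and $\gamma=\gamma_{a,i-1}$. We claim that the coefficient vector of each group splits as $c_S=c'_S+c''_S$, where
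\begin{equation}\label{eq:split}
\|c_S\|=O(tk^{-1/4}),\qquad\|c'_S\|=O(t\sqrt\gamma\,k^{-1/4}),\qquad\|c''_S\|_1=O(t\ell k^{-1/4}).
\end{equation}
For the first two groups take $c''_S=0$. For $J_{a,i}$, let $X^*$ hold the $\lfloor\ell/\gamma\rfloor$ vertices with largest $z_u$, or all vertices if there are fewer. Let $c''_S$ be the restriction of $c_S$ to the edges inside $X^*$. By \eqref{eq:sparse}, at most $\ell|X_\tau|$ of these edges lie in $X_\tau$. If $|X_\tau|\le\ell/\gamma$, then $X_\tau\subseteq X^*$ contains none of the other edges. Otherwise it contains at most $\gamma|X_\tau|^2$ of them. This proves \eqref{eq:split}.

We have $2^a\le2k^{1/4}/\ell^2$ and $2^i\le2\ell$. So the parameters $t$ sum to $O(k^{1/4}/\ell)$, and the vectors $c''_S$ together contribute $O(1)$ to the error, deterministically. Also
\[
\sum_{\text{groups}}t^2\sqrt\gamma\le2+\sum_{a,i\ge1}4^{a+i}\,2^{-3a-2^{i-2}}=O(1).
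\]
For a fixed $S$, the contribution of the vectors $c'_S$ is therefore subgaussian with parameter $O(k^{-1/4})$. It exceeds a suitable constant with probability at most $4^{-\sqrt k}/16$.

Now consider a strategy, which we may assume never repeats a query. Apply Lemma~\ref{lem:round} to each group, absorbing the other groups into $\zeta^0_S$. The expected maximum contribution of that group's vectors $c'_{S_j}$ is
\[
O\Big(t\sqrt\gamma\,k^{-1/4}\sqrt{t^2\sqrt k+\ln(2k)}\Big)=O(t^2\sqrt\gamma).
\]
Summing over groups and using Markov's inequality, all $k$ errors are $O(1)$ except with probability $1/64$.

Soft rounding adds at most $1$, so in both settings the relative error of the answers is $O(\eps)$. Passing from the ideal distribution to the encoded one multiplies failure probabilities by at most $4$ and adds $4^{-\sqrt k}/8$. The sketch thus fails with probability at most
\begin{equation}\label{eq:fail}
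\tfrac18\ \text{ against a $k$-query strategy},\qquad\tfrac12\cdot4^{-\sqrt k}\ \text{ on a fixed query}.
\end{equation}

\subsection{The Decomposition}\label{sec:decomp}

\begin{proof}[Proof of Lemma~\ref{lem:decomp}]
In both cases below, $\sum_eR_e=O(n\ell^2/\beta)$. So only $O(n\ell^4/\eps)$ edges have $R_e>k^{1/4}/\ell^2$. At the end we move these edges from $J$ into the string and add their contribution to $b$. It remains to establish the other properties.

\emph{Case 1: $\lambda\ge\ell$.} We use the standard decomposition into expanders \cite{KVV}. In one round, discard isolated vertices, and let $\deg$ and $\vol$ denote weighted degree and volume at the start of the round. Starting from one part, split a part $P$ whenever some $X\subset P$ has
\[
w(X,P\setminus X)<\phi\min\{\vol X,\vol(P\setminus X)\}.
\]
Charge the cut to the side of smaller volume. Each vertex is charged $O(\ell)$ times, so for a suitable $\phi=\Theta(1/\ell)$, at most half of the total weight ends up between parts. Repeat on the edges between parts. After $O(\ell)$ rounds none remain.

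Let $(U,J)$ be the disjoint union of the final parts of all rounds, let $d_u=\phi\deg(u)$, and let $\theta=h=0$. The string records the parts, the values $\deg(u)$, and the degrees $\deg_J(u)$ inside the parts, in $O(n\ell^2)$ bits. On each part, let $y$ indicate the side of $S$ with smaller volume, and put $b=\sum_u\deg_J(u)y_u$. Then \eqref{eq:id} holds, and the stopping rule gives $\sum_ud_uy_u\le\delta(S)$. Finally,
\[
\sum_eR_e\le\frac1\beta\sum_u\frac{\deg_J(u)}{d_u}\le\frac{|U|}{\beta\phi}=O(n\ell^2/\beta).
\]
Since $n/(\beta m)=\Theta(\lambda)$, concavity gives $\sum_e\log(2+R_e)\le m\log(2+O(\lambda\ell^2))=O(\Phi)$.

\emph{Case 2: $\lambda<\ell$.} Let $\alpha=\sqrt{\eps/\ell}\le1/10$. While some edge carries more than an $\alpha^2$ fraction of the current weighted degree of an endpoint, delete it and store it. That degree shrinks by a factor $1-\alpha^2$, so $O(n\ell/\alpha^2)$ edges are stored. Their contribution goes into $b$.

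Let $U$ be the non-isolated vertices of the remaining graph. Let $L=D-A$ be its Laplacian and $d_u=D_{uu}$, and define $R_e$ for all its edges. Then $\sum_eR_e\le n/\beta$, so concavity gives
\begin{equation}\label{eq:jensen}
\sum_e\log(1+R_e)\le m\log\big(1+n/(\beta m)\big)=O(\Phi).
\end{equation}
The deletion rule gives
\begin{equation}\label{eq:frob}
\|D^{-1/2}AD^{-1/2}\|_F^2=\sum_{u,v}\frac{w_{uv}^2}{d_ud_v}\le\alpha^2n.
\end{equation}
Store $D$ and an $\alpha$-sparsifier $L'=D'-A'$ of $L$. The string now has $O(n\ell^3/\eps)$ bits. Note that $(1-\alpha)D\preceq D'\preceq(1+\alpha)D$. For $x=\mathbf 1_{S\cap U}$, define
\[
y=D'^{-1}L'x,\qquad f=L'^{1/2}x,\qquad h=ff^\top,
\]
viewing matrices as vectors in $\R^{n^2}$. The number $|(L'x)_u|$ is the sparsifier weight of the cut edges at $u$. Hence $|y_u|\le1$ and $\sum_uD'_{uu}|y_u|=2x^\top L'x$. Together with $\|h\|=x^\top L'x$, this proves \eqref{eq:norm}.

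Write $L-L'=L'^{1/2}\Gamma L'^{1/2}$ with $\|\Gamma\|\le2\alpha$. Let $K=L'^{1/2}D'^{-1}L'^{1/2}$, so that $L'^{1/2}y=Kf$. Then $x^\top(L-L')x=f^\top\Gamma f$ and $y^\top(L-L')y=f^\top K\Gamma Kf$. Consequently
\begin{equation}\label{eq:smooth}
x^\top Lx=\big[x^\top L'x+y^\top(D-L')y\big]-y^\top Ay+f^\top(\Gamma-K\Gamma K)f.
\end{equation}
The bracketed term is determined by the string and goes into $b$.

The matrix $K$ has the same eigenvalues as $D'^{-1/2}L'D'^{-1/2}$, and these lie in $[0,2]$. The quotients $v^\top L'v/v^\top D'v$ and $v^\top Lv/v^\top Dv$ agree within a factor $1\pm3\alpha$. By the Courant--Fischer theorem, the eigenvalues of $K$ are within $6\alpha$ of the corresponding eigenvalues of $I-D^{-1/2}AD^{-1/2}$. So \eqref{eq:frob} yields $\|I-K\|_F\le7\alpha\sqrt n$, and
\[
\|\Gamma-K\Gamma K\|_F=\|(I-K)\Gamma+K\Gamma(I-K)\|_F=O(\alpha^2\sqrt n).
\]

Let $J$ consist of the edges with $R_e>1$, and let $A_0$ be the weighted adjacency matrix of the others. Put $M=D^{1/2}D'^{-1}L'^{1/2}$, so that $Mf=D^{1/2}y$ and $\|M\|^2\le3$. Then \eqref{eq:smooth} becomes \eqref{eq:id} with
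\[
\theta=\Gamma-K\Gamma K-M^\top(D^{-1/2}A_0D^{-1/2})M.
\]
The entry of $D^{-1/2}A_0D^{-1/2}$ at an edge $e$ is at most $\beta R_e$. Hence
\[
\|\theta\|^2/\beta^2=O\Big(n\alpha^4/\beta^2+\sum_{e:R_e\le1}R_e^2\Big).
\]
Here $n\alpha^4/\beta^2=n\eps^{-2}\lambda^2/\ell^2\le n\eps^{-2}\min\{1,\lambda\}\le\Phi$. Finally, $R^2\le\log(1+R)$ for $R\le1$, and $\log(2+R)\le2\log(1+R)$ for $R>1$. So \eqref{eq:jensen} gives \eqref{eq:cost}.
\end{proof}

\subsection{What the Answers Reveal}\label{sec:round}

Write $\Ent(Z)=\EX[Z\ln Z]-\EX Z\ln\EX Z$. We use two logarithmic Sobolev inequalities \cite[Chapter 5]{BLM}. For Gaussian $\xi$ and Lipschitz $f$, we have $\Ent(f^2)\le2\EX\|\nabla f\|^2$. For independent two-point variables with probabilities $p_i$ and $q_i=1-p_i$,
\[
\Ent(f^2)\le\sum_i\sqrt{p_iq_i}\;\EX\big(f(\xi^{i,+})-f(\xi^{i,-})\big)^2,
\]
where $\xi^{i,\pm}$ sets coordinate $i$ to each of its two values. (The sharp constant is $p_iq_i\frac{\ln p_i-\ln q_i}{p_i-q_i}\le\sqrt{p_iq_i}$.)

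\begin{proof}[Proof of Lemma~\ref{lem:round}]
Condition on $(\zeta_S^0)$ and on the strategy's coins. Let $r(\zeta)\in\ell_2(\Z)$ be the vector of square roots of the rounding probabilities of $\zeta$. Between consecutive integers it traces a quarter of a unit circle at constant speed, so $r$ is $\frac\pi2$-Lipschitz.

For a sequence $\tau$ of fewer than $k$ answers, let $P_\xi(\tau)$ be its probability given $\xi$, and let $S(\tau)$ be the next query. Note that $\sum_\tau P_\xi(\tau)=k$. For a full transcript $T$, let $\Psi_T(\xi)=\sqrt{P_\xi(T)}$. Telescoping $\sum_{|\tau|=j}\sqrt{P_\xi(\tau)P_{\xi'}(\tau)}$ over $j=0,\dots,k$ gives
\begin{align}
\sum_T(\Psi_T(\xi)-\Psi_T(\xi'))^2
&=\sum_\tau\sqrt{P_\xi(\tau)P_{\xi'}(\tau)}\;\big\|r(\zeta_{S(\tau)}(\xi))-r(\zeta_{S(\tau)}(\xi'))\big\|^2\notag\\
&\le\frac{\pi^2}4\sum_\tau\sqrt{P_\xi(\tau)P_{\xi'}(\tau)}\;\ip{c_{S(\tau)},\xi-\xi'}^2.\label{eq:hell}
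\end{align}
The mutual information, in nats, is $I(\xi;T)=\sum_T\Ent(\Psi_T^2)$.

In the Gaussian case, let $\xi'$ tend to $\xi$ along each coordinate in \eqref{eq:hell}. The sums are locally finite, and we get $\sum_T\|\nabla\Psi_T\|^2\le\pi^2k\sigma^2/4$ almost everywhere. Thus $I(\xi;T)\le\pi^2k\sigma^2/2$.

In the two-point case, the AM--GM inequality shows that $\sqrt{p_iq_iP_{\xi^{i,+}}(\tau)P_{\xi^{i,-}}(\tau)}$ is at most half the mean of $P_\xi(\tau)$ over $\xi_i$. So \eqref{eq:hell} gives
\[
I(\xi;T)\le\frac{\pi^2}8\sum_\tau\EX[P_\xi(\tau)]\,\|c_{S(\tau)}\|^2\le\frac{\pi^2}8k\sigma^2.
\]

In both cases $I(\xi;T)\le5k\sigma^2$. Let $Y=\max_j|\ip{c'_{S_j},\xi}|$ and $s>0$. If $\xi$ and $T$ were independent, we would have $\EX e^{sY}\le2ke^{s^2\sigma'^2/2}$. The Donsker--Varadhan inequality therefore gives, for the true joint distribution,
\[
s\,\EX Y\le I(\xi;T)+\ln(2k)+s^2\sigma'^2/2.
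\]
Optimizing over $s$ proves the lemma.
\end{proof}

\section{Extending to Private Coins and General Edge Weights}\label{sec:ext}

We now finish the proof of Theorem~\ref{thm:UB}.

\paragraph{Private coins.}
Suppose first that $k\le\Phi$. We use Newman's argument \cite{Newman}, with $\omega$ holding all coins of both algorithms. There are $2^{O(n^2\ell)}$ input graphs. For each graph and query, only $O(1)$ multiples of $\eps q(S)$ are within the allowed relative error $O(\eps)$. Up to its first wrong answer, a deterministic strategy is thus a tree with $2^{O(k)}$ nodes, each labeled by a subset of vertices. There are at most $2^{n2^{O(k)}}$ such trees.

Draw $n^{O(1)}2^{O(k)}$ independent values of $\omega$. By Chernoff and union bounds, some such list makes every failure probability at most twice its bound in \eqref{eq:fail}, when $\omega$ is chosen uniformly from the list. Fix that list. The sketching algorithm picks an entry privately and stores its index, using $O(k+\ell)=O(\Phi+\ell)$ bits. The estimator is now deterministic.

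Suppose instead that $k>\Phi$. Since $k=\sqrt k\,\lambda^2/\eps^2\le n\lambda^2/\eps^2$, we have $\lambda^2>\log(1+\lambda)$, and so $\lambda>1$. This implies $\eps>n^{-1/2}$ and $k>n/\eps^2$, that is, $\eps^2n<\lambda^4$. The deterministic sketch of Theorem~\ref{thm:forall} below then has size $O(\Phi)$, and we use it instead.

\paragraph{General weights.}
We adapt the contraction argument of \cite[Section 4]{AKW}, with coarser scales so that only a constant factor is lost. Let $Q=n^4$, and give an edge \emph{scale} $j$ if its weight lies in $[Q^j,Q^{j+1})$. Let $\Pi_j$ be the partition into connected components of the edges of scale at least $j$. Store a maximum-weight spanning forest with the scales of its edges, in $O(n\log n+n\log\log W)$ bits. It determines every $\Pi_j$.

Form $G_j$ by contracting the parts of $\Pi_{j+1}$ and keeping the edges of scales $j-1$ and $j$, with weights $\lfloor w_e/Q^{j-1}\rfloor$. Merge parallel edges, and discard loops and isolated vertices. Then $G_j$ has at most $2(|\Pi_{j+1}|-|\Pi_{j-1}|)$ vertices. So the disjoint union of all $G_j$ has at most $4n$ vertices, and integer weights at most $n^{10}$. We sketch this single graph.

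Given $S$, find from the forest the largest scale $j$ of an edge crossing the cut. If there is none, answer $0$. Otherwise $S$ is a union of parts of $\Pi_{j+1}$, and so defines a cut of $G_j$. The weight of that cut, multiplied by $Q^{j-1}$, differs from $\delta(S)$ by at most $n^2Q^{j-1}\le\delta(S)/n^2$. Each query is translated deterministically into one query, so both guarantees carry over. This completes the proof of Theorem~\ref{thm:UB}. \qed

\section{All Cuts Cost No More Than $n^2$ Queries}\label{sec:forall}

The following consequence of known results matches Theorem~\ref{thm:LB} at $k=n^2$.

\begin{theorem}\label{thm:forall}
For $n^{-1/2}\le\eps\le1/30$, graphs with polynomially bounded integer weights have a deterministic ``for all'' sketch of size $O(n\eps^{-2}\log(1+\eps^2n))$.
\end{theorem}

\begin{proof}
Kyng, Luh and Song \cite[Theorem 1.4]{KLS} prove the following. For vectors $v_e$ and independent finitely supported real variables $Z_e$, some outcome satisfies
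\[
\Big\|\sum_e(Z_e-\EX Z_e)v_ev_e^\top\Big\|\le4\Big\|\sum_e\Var(Z_e)(v_ev_e^\top)^2\Big\|^{1/2}.
\]
Store a $\frac12$-sparsifier $L_0$. Let $v_e=(L_0^+)^{1/2}b_e$, where $b_e$ is the signed incidence vector of $e$. Let $Z_e$ be the unbiased rounding of $w_e$ to an adjacent multiple of $\eps^2/(100\|v_e\|^2)$. Then $\Var(Z_e)\le w_e\eps^2/(100\|v_e\|^2)$ and $\sum_ew_ev_ev_e^\top\preceq2I$, so the right side is at most $0.6\eps$. The resulting weights preserve every cut within a factor $1\pm\eps$.

Taking traces gives $\sum_eZ_e\|v_e\|^2=O(n)$, so the integer multipliers sum to $O(n/\eps^2)$. They can be stored in $\log\binom{n^2+O(n/\eps^2)}{n^2}=O(n\eps^{-2}\log(1+\eps^2n))$ bits. This bound also covers the $O(n\log n)$ bits of $L_0$.
\end{proof}

\end{document}
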